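# Tight Sample Complexity of Contextual Stochastic Optimization with Linear Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heuser and Kesselheim study learning from samples $(x,f(v,x))$, where $x$ is a visible context and $v$ is a hidden random weight vector. Their sample bounds grow as $\epsilon^{-16}$ for the Lévy metric and Revenue Maximization, and as $\epsilon^{-8}$ for Pandora's Box and Optimal Stopping. For the standard reward $f(v,x)=\langle v,x\rangle$, we determine the optimal exponents of all four tasks in every fixed dimension $d\ge2$. In the order above, they are
$$4-\frac2d,\qquad 4-\frac4d,\qquad \max\Big\{2,\,4-\frac{10}{d+2}\Big\},\qquad \max\Big\{2,\,4-\frac{10}{d+1}\Big\}.$$
Without contexts all four exponents equal 2, whereas for $d\geq4$ no two of them agree. The lower bounds come from one construction, and we match each of them up to logarithmic factors.

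## 1 Introduction

A seller choosing a price rarely has data from exactly the present circumstances. Heuser and Kesselheim (2025) model this by contextual value distributions. A value depends on an observed context and on a weight vector, which is drawn afresh from an unknown distribution and never revealed.

They give sample bounds of order $\epsilon^{-16}\delta^{-2}$ for learning in Lévy distance and for Single-item Revenue Maximization. For Pandora's Box and Optimal Stopping they use capped expectations and obtain $\epsilon^{-8}\delta^{-2}$. They prove no lower bounds. Since these tasks have the same dependence on $\epsilon$ in the absence of contexts, the difference could be an artifact of the analysis. This leads to the question:

> Do contexts make some stochastic optimization problems harder to learn than others, and by how much?

We answer it for linear rewards, with no further assumptions on the weight distribution or the context distribution.

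### 1.1 A Motivating Problem: Pricing with One Feature

Suppose a buyer's value is $v_1+v_2z$, where $z\in[0,1]$ describes the season. One can split the seasons into $1/\epsilon$ groups and collect $1/\epsilon^2$ samples for each. This learns the value distributions to Lévy distance $O(\epsilon)$. We show that no method improves on these $\epsilon^{-3}$ samples by more than logarithmic factors.

Nevertheless, about $\epsilon^{-2}$ samples suffice to find an $\epsilon$-optimal price. A sale probability is hard to estimate when much of the mass lies just below the price. Such a price is never optimal, because a small discount would attract all of that mass.

### 1.2 Main Results and Techniques

**Theorem 1.** *Fix the dimension $d\ge2$ and the number $n$ of buyers, boxes or stages, and let $f(v,x)=\langle v,x\rangle$. For all sufficiently small $\epsilon$ and all $\delta\in(0,1/4]$, each task below has sample complexity $\tilde\Theta(\epsilon^{-\alpha}/\delta)$.*

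| Task | Optimal exponent $\alpha$ | $\alpha=2$ for | Previous bound |
|---|---|---|---|
| Lévy metric | $4-2/d$ | no $d\geq 2$ | 16 |
| Revenue Maximization, $n\ge1$ | $4-4/d$ | $d=2$ | 16 |
| Capped expectations; Pandora's Box, $n\ge2$ | $\max\{2,4-10/(d+2)\}$ | $d\le3$ | 8 |
| Optimal Stopping, $n\ge3$ | $\max\{2,4-10/(d+1)\}$ | $d\le4$ | 8 |

The hidden constants and powers of $\log(1/\epsilon\delta)$ depend on $d$ and $n$. The lower bounds carry over to the full model of convex Lipschitz rewards. The upper bounds use linearity, and we make no claim about running time.

For the lower bounds, we build a weight distribution that stores an independent bit in each of about $h^{1-d}$ contexts. Each bit perturbs the values in a window of width $h$, and additional mass in that window masks it. Revenue Maximization tolerates only a light mask. Capped expectations tolerate a heavy one, but react less to the perturbation.

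For the upper bounds, we keep all weight distributions that pass a collection of tests. We then show that two distributions which disagree on many contexts are separated by a test with a short description. Optimal Stopping is exactly one dimension easier than Pandora's Box. The reason is that a given weight vector is accepted on a convex set of contexts, and fine estimates are needed only near the boundary of that set.

### 1.3 Related Work and Additional Background

For **learning optimal policies from samples**, Guo et al. (2021) give context-free bounds of order $\epsilon^{-2}$. Devanur et al. (2016) treat auctions with a one-dimensional signal. Lykouris et al. (2025) study online pricing with random linear buyers, with bounds that depend on the number of buyer types. For the tasks of Theorem 1, we know of no published improvement on Heuser and Kesselheim (2025).

In statistics, the model is called **random coefficient regression** (Beran and Hall, 1992). The usual goal is to recover the weight distribution under assumptions on the contexts (Holzmann and Meister, 2020; Lim et al., 2025). In our setting the weight distribution need not be identifiable.

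At a threshold that is linear in the context, sale probabilities and capped expectations are **shallow neural networks** with step and ReLU activations. The covering bound used for the Lévy metric is known from this area and from discrepancy theory (Matoušek, 1995; Ma et al., 2022). Regression rates for ReLU networks (Yang and Zhou, 2023) correspond to the exponent $4-6/(d+2)$ for a single cap. Theorem 1 gives a smaller exponent for all caps at once.

We borrow several **techniques**. The lower bound uses Assouad's method, hidden directions with vanishing moments (Diakonikolas et al., 2017), and sums of oscillating ridge functions as in entropy lower bounds (Siegel and Xu, 2024). The learner is a minimum distance estimator in the style of Yatracos (1985), and we encode distributions by Maurey's sampling argument. The applications use dominated estimates (Guo et al., 2019), Whitney decompositions, and a doubly robust expansion of a policy's value (Jiang and Li, 2016).

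## 2 Problem Statement

Let $V^*$ and $X$ be unknown distributions on $[0,1]^d$. A sample is a pair $(x,\langle v,x\rangle)$ with $x\sim X$ and $v\sim V^*$ independent. Let $D_x^V$ be the law of $\langle v,x\rangle$ for $v\sim V$. We write $Pg=\int g\,dP$.

The learner receives $m$ samples and a new context $x\sim X$. In the estimation tasks it outputs a distribution $\hat D$. Its error is either the Lévy distance $d_L(\hat D,D_x^{V^*})$, where for distribution functions $F,G$
$$d_L=\inf\{\eta: F(t-\eta)-\eta\le G(t)\le F(t+\eta)+\eta\text{ for all }t\},$$
or the largest error in a capped expectation, $\sup_c|(\hat D-D_x^{V^*})\max\{c,\cdot\}|$.

In the optimization tasks there are $n$ independent weight vectors with a common context, and $m$ samples for each. The learner outputs a policy. Its error is the loss in expected reward against the optimal policy for $x$.

- In *Revenue Maximization*, a policy is a truthful, individually rational single-item auction.
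- In *Pandora's Box*, it opens boxes at known costs and earns the best value seen minus the costs paid.
- In *Optimal Stopping*, it sees the values in a fixed order and irrevocably accepts one.

The **sample complexity** is the least $m$ for which some learner has error at most $\epsilon$ with probability at least $1-\delta$ on every instance. The probability includes the draw of $x$.

Throughout, $k=d-1$ and $\mathbf 1$ is the all-ones vector. The symbol $\lesssim$ hides constants and powers of $\log(1/h)$ in lower bounds, or of $\log m$ in upper bounds.

## 3 Constructing Hard Instances

Let $h$ be small, let $L$ be the least odd integer above $\ln(1/h)$, and put $\gamma=1/(32L^3)$. A quantity is *negligible* if it is $O(h^A)$ for every fixed $A$. The following one-dimensional perturbation is constructed in Appendix A.

**Lemma 2.** *There is a function $\omega:\mathbb R\to[-1,1]$, supported in $\{\gamma h\le|t|\le h\}$ and orthogonal to all polynomials of degree less than $L$, with $\int_0^\infty\omega\ge\gamma h$ and $\int_0^\infty t\,\omega(t)\,dt\ge\gamma h^2$.*

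### 3.1 Storing One Bit per Context

For a signed measure $\mu$ on $\mathbb R^d$, let $\mu^\theta$ be its image under $z\mapsto\langle z,\theta\rangle$. Let $\varphi$ and $\varphi_d$ be the standard Gaussian densities on $\mathbb R$ and $\mathbb R^d$.

**Lemma 3.** *There are $N=\Theta(h^{-k})$ unit vectors $\theta_j\in[0,1]^d$ and nonnegative measures $B$ and $\mu_\sigma$, $\sigma\in\{\pm1\}^N$, on the ball of radius $L$, such that for $a=1/(L^4\sqrt{Nh})$:*

1. *$B$ is symmetric about $0$, and each $B^{\theta_j}$ has density at most $L^{-2}\varphi$.*
2. *For uniform $\sigma$, the expectation of $\max_j\|\mu_\sigma^{\theta_j}-B^{\theta_j}-a\sigma_j\omega\|_1$ is negligible.*

*Proof.* Obtain the $\theta_j$ by normalizing the vectors $(1,u_j)$ with $u_j\in dh\mathbb Z^k\cap[0,1]^k$. The sine $s_{ij}$ of the angle between $\theta_i$ and $\theta_j$ is at least $\|u_i-u_j\|_2/d$. Hence $s_{ij}\ge h$ for $i\neq j$, and $\sum_{i\ne j}1/s_{ij}=O(NL)$.

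Define
$$g_i(z)=\omega(\langle z,\theta_i\rangle)\,\varphi_d(z)/\varphi(\langle z,\theta_i\rangle).$$
Its projection along $\theta_i$ is $\omega$. Along $\theta_j\neq\theta_i$, with $s=s_{ij}$, the projection has density
$$u\mapsto\int\omega(t)\,s^{-1}\varphi\big((u-t\langle\theta_i,\theta_j\rangle)/s\big)\,dt.$$
Expand the kernel in $t$. The terms of degree less than $L$ integrate to zero. Since $\|\varphi^{(L)}\|_1\le\sqrt{L!}$, the remainder has $L^1$ norm at most $2h(h/s)^L/\sqrt{L!}$, which is negligible. So $G_\sigma=a\sum_i\sigma_ig_i$ has the desired projections, and it remains to make it nonnegative.

Let $J(z)$ count the indices $i$ with $|\langle z,\theta_i\rangle|\le h$. On the ball, set
$$B=3aL\sqrt J\,\varphi_d,\qquad \mu_\sigma=(B+G_\sigma)^+.$$
At most $J(z)$ of the $g_i(z)$ are nonzero, and $|g_i|\le3\varphi_d$. By Hoeffding's inequality, $G_\sigma(z)<-B(z)$ has probability at most $e^{-L^2/2}$ at each point of the ball. Therefore
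$$\mathbb E\|\mu_\sigma-B-G_\sigma\|_1\le3N\Big(e^{-L^2/2}+\int_{\|z\|>L}\varphi_d\Big),$$
which proves (2).

For Gaussian $z$ conditioned on $\langle z,\theta_j\rangle$, the variable $\langle z,\theta_i\rangle$ has standard deviation $s_{ij}$. The conditional mean of $J$ is thus at most $1+\sum_{i\ne j}h/s_{ij}=O(NhL)$. By Jensen's inequality, $B^{\theta_j}$ has density $O(L^{-5/2})\varphi$, which proves (1). ∎

### 3.2 Masking the Bits

A *mask* $\nu$ is a multiple of the law of $t\mathbf 1$. We use two kinds.

- The *light* mask has mass $L^{-2}$, with $t$ uniform on $[-1,1]$.
- The *heavy* mask has mass $1/2$, with $t$ uniform on $\{\gamma h/\sqrt d\le|t|\le h\}$.

Since $1\le\|\theta_j\|_1\le\sqrt d$, each $\nu^{\theta_j}$ has density at least $b$ on the support of $\omega$. Here $b=\Theta(L^{-2})$ for the light mask and $b=\Theta(1/h)$ for the heavy one. In both cases $b\ge2a$, because $a=O(L^{-4})$.

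Let $w$ be the total mass of $\nu+B$. Map this measure into the cube by $z\mapsto\frac12\mathbf 1+z/(10L)$. Add an atom of mass $\frac12-\frac34w$ at $\frac12\mathbf 1$ and an atom of mass $\frac12-\frac14w$ at $\mathbf 1$. This gives a weight distribution $V_0$. Define $V_\sigma$ by replacing $B$ with $\mu_\sigma$ and normalizing.

Put $c_j=\|\theta_j\|_1/2$ and $P_j=D_{\theta_j}^{V_0}$. Obtain $P_j^\pm$ by adding to $P_j$ the image of $\pm a\omega$ under $t\mapsto c_j+t/(10L)$. These are probability distributions, since $b\geq2a$ and $\int\omega=0$. The perturbation changes $\Pr[y\ge c_j]$ by $\pm\eta_1$ and $\mathbb E\max\{c_j,y\}$ by $\pm\eta_2$, where
$$\eta_1\ge a\gamma h\gtrsim h^{d/2},\qquad \eta_2\ge a\gamma h^2/(10L)\gtrsim h^{(d+2)/2}.\tag{1}$$

**Lemma 4.** *Suppose that, for each $j$, no output has error at most $2\epsilon$ under both $P_j^+$ and $P_j^-$. Then the sample complexity is $\gtrsim h^{2-2d}/\delta$ for the light mask and $\gtrsim h^{1-2d}/\delta$ for the heavy mask.*

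*Proof.* Let $X$ put mass $4\delta/N$ on each $\theta_j$ and the rest on $0$. Draw $\sigma$ uniformly, and first suppose that values at $\theta_j$ follow $P_j^{\sigma_j}$. We have
$$\int\Big(\sqrt{dP_j^+}-\sqrt{dP_j^-}\Big)^2\le4a^2h/b.$$
If $m\delta\le Nb/(1600a^2h)$, flipping $\sigma_j$ therefore changes the law of all samples by at most $0.1$ in total variation. Given that the new context is $\theta_j$, the error then exceeds $2\epsilon$ with probability at least $0.45$.

Now use $V_\sigma$ instead. The expected number of nonzero contexts is polynomial in $1/h$. By Lemma 3, both the law of the samples and the error of an output change negligibly on average over $\sigma$. The failure probability is thus at least $4\delta(0.45-o(1))>\delta$. Finally, $Nb/(a^2h)=L^8N^2b$. ∎

The proof is unaffected by known rescalings of the contexts, by extra coordinates in which the unknown weight is zero, and by further variables with known weights.

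We also need the bound $\Omega(\epsilon^{-2}/\delta)$. Take the context $(1,0,\dots,0)$ with probability $4\delta$ and the context $0$ otherwise, and let $v_1$ be Bernoulli with mean $\frac12\pm5\epsilon$. The same two-point argument applies to capped expectations, to a box of cost $\frac12$, and to stopping when this value follows a sure value of $\frac12$.

## 4 Learning a Confidence Set from Samples

### 4.1 Restriction to Regular Distributions

Divide each sample with $x\ne0$ by $\|x\|_1$. Contexts then lie in the simplex and values lie in $[0,1]$. Undoing this multiplies errors by at most $d$. There is nothing to learn at $x=0$, so we treat $X$ as a measure of mass at most one on the simplex and write $\mathbb E_x$ for its integral.

Round contexts, with error $m^{-4}$, to a subset $\mathcal X$ of the simplex of size polynomial in $m$. Replace each value $y$ by $(1-1/m)y+U/m$, where $U$ is independent and uniform on $[0,1]$. Call a weight distribution *regular* if it is the law of $(1-1/m)v+(U/m)\mathbf 1$ for a random $v\in m^{-4}\mathbb Z^d\cap[0,1]^d$. Its value distributions have densities bounded by $m$.

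A processed sample is within $O(m^{-3})$ in total variation of a sample from a regular distribution, whose values can be coupled to within $2/m$ of the true ones. We may therefore assume that $V^*$ is regular and that $X$ is supported on $\mathcal X$. Sequential policies apply the same processing to the values they see. Auctions are adjusted in Section 7.1.

### 4.2 Tests with Short Descriptions

A *test* assigns a function $\phi_x:[0,1]\to[0,1]$ to each $x\in\mathcal X$, and has $\phi_0=0$. Before sampling, we fix polynomially many finite families of tests. A member of the family $\Phi$ has *length* $\ell=\ln|\Phi|+C\ln m$, for a large constant $C$.

The proofs below specify tests by code words. Each family consists of all tests obtainable from code words of the stated size, so it does not depend on any unknown distribution.

**Lemma 5.** *From $m$ samples one can form a set $\mathcal V$ of regular distributions such that the following holds with probability at least $1-1/m$. We have $V^*\in\mathcal V$, and for all $V,V'\in\mathcal V$ and all tests,*
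$$\big(\mathbb E_x(D_x^V-D_x^{V'})\phi_x\big)^2\le\frac{72\ell}{m}\,\mathbb E_x(D_x^V+D_x^{V'})\phi_x.\tag{2}$$

*Proof.* For the average $\bar Z$ of $m$ i.i.d. variables in $[0,1]$, the Chernoff bound gives
$$\Pr\Big[\big|\sqrt{\bar Z}-\sqrt{\mathbb E\bar Z}\big|>u\Big]\le2e^{-mu^2}.\tag{3}$$
Apply this with $u=\sqrt{\ell/m}$ to the variables $\phi_{x_i}(y_i)$. Apply it also to $D^V_{x_i}\phi_{x_i}$ for each regular $V$ generated by a single grid point. A union bound covers all tests and grid points. The second estimate extends to all regular $V$, because $(\sqrt p-\sqrt q)^2$ is jointly convex.

Let $\mathcal V$ contain those $V$ for which, for every test, the square roots of the two empirical averages differ by at most $2u$. Then $V^*\in\mathcal V$. For any two members, the square roots of $\mathbb E_xD_x^V\phi_x$ differ by at most $6u$, which implies (2). ∎

From now on we condition on this event, take any $V,V'\in\mathcal V$, and write $D_x,D_x'$ for their value distributions. Suppose a test vanishes outside a set $A$, and that $(D_x-D_x')\phi_x\ge\eta$ and $(D_x+D_x')\phi_x\le s$ on $A$. Then (2) gives
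$$X(A)\le72\,\ell s/(m\eta^2).\tag{4}$$

We often prove that a bounded function $g\geq0$ satisfies $X(g>\epsilon)\lesssim\epsilon^{-\alpha}/m$ for all $\epsilon$, where $\alpha\ge2$. This is trivial for $\epsilon\lesssim m^{-1/2}$. Summing over dyadic $\epsilon$ shows that it is equivalent to $\mathbb E_xg^\alpha\lesssim1/m$.

### 4.3 Smooth Statistics

A *scale* is a number $h\in\{\frac12,\frac14,\dots\}$. Let $r=\lceil\log_2m\rceil$, and let $\xi$ be $1$ plus the average of $r$ independent uniform variables on $[0,1]$. Define
$$\psi_{t,h}(y)=\Pr[h\xi\le t-y<2h\xi],\qquad T_{c,h}(y)=\frac2{3h}\int_{-\infty}^c\psi_{t,h}(y)\,dt.$$
The function $\psi_{t,h}$ is supported in $[t-4h,t-h]$. Since $\mathbb E\xi=3/2$, we have $T_{c,h}(y)=\Pr[y+h\zeta\le c]$ for a random variable $\zeta\in[1,4]$. Each uniform summand of $\xi$ turns a derivative into a difference quotient, so both functions have $r$-th derivatives bounded by $2(2r/h)^r$.

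For $t,c,y\in[0,1]$, telescoping and then integrating gives
$$\mathbb 1\{y<t\}=\sum_h\psi_{t,h}(y),\qquad \max\{c,y\}=1+\frac32\sum_hh\,(T_{c,h}-T_{1,h})(y).\tag{5}$$
Let $\kappa_0(x)$ be the Kolmogorov distance between $D_x$ and $D_x'$. Let $\kappa_h(x)=\sup_c|(D_x-D_x')T_{c,h}|$ be that distance after adding the noise $h\zeta$. Clearly $\kappa_h\le\kappa_0$.

Identify the affine hull of the simplex with $\mathbb R^k$. Partition it into nested dyadic cubes, called *$h$-cells*, of side $\Theta(h)$ and of $\ell_1$-diameter at most $h/40$ in $\mathbb R^d$. We keep the $O(h^{-k})$ cells that meet the simplex. Taylor's theorem, with remainder $2(2r/h)^r(h/12)^r/r!\le2/m$, gives the following property.

**(P)** For $g\in\{\psi_{t,h},T_{t,h}\}$ and any random $u\in[-3,3]^d$, the function $x\mapsto\mathbb Eg(\langle u,x\rangle)$ is within $2/m$ of a polynomial of degree less than $r$ on each $h$-cell.

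**Lemma 6.** *For each scale $h\ge1/m$ there is a function $K_h\ge1$ with $\mathbb E_x[K_h\mathbb 1_Q]\lesssim1$ for every $h$-cell $Q$, such that for all $t$ and all $x$ in the support of $X$,*
$$\kappa_h(x)^2\lesssim\frac{K_h(x)}m,\qquad |(D_x-D_x')\psi_{t,h}|^2\lesssim\frac{K_h(x)}m\Big((D_x+D_x')([t-5h,t])+h\Big).$$

*Proof.* On $Q$, let $K_h=1+\sum_ie_i^2$, where the $e_i$ form an orthonormal basis in $L^2(X|_Q)$ of the polynomials of degree less than $r$. Its integral over $Q$ is at most $1+r^k$.

Fix $g\in\{\psi_{t,h},T_{t,h}\}$. Rounding $t$ to a multiple of $m^{-2}$ changes expectations by $O(1/m)$. Put $e(x)=(D_x-D_x')g$ and $s=\sup_{x\in Q}(D_x+D_x')g$. By (P), $e$ is within $O(1/m)$ of a polynomial $q$ on $Q$. We can choose $q$ from a fixed net of size $m^{O(r^k)}$.

For dyadic $\eta\ge C/m$, apply (4) to $g$ on each of the sets $Q\cap\{\pm q>\eta/2\}$. These tests have length $\lesssim1$, so $X(Q\cap\{|e|>\eta\})\lesssim s/(m\eta^2)$. Summing over $\eta$ gives $\mathbb E_x[q^2\mathbb 1_Q]\lesssim s/m+m^{-2}$.

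By Cauchy–Schwarz, $q(x)^2\le K_h(x)\,\mathbb E_x[q^2\mathbb 1_Q]$. It remains to note that $s\le2$ always, and that for $g=\psi_{t,h}$ we have $s\le(D_x+D_x')([t-5h,t])$ at every $x\in Q$. ∎

## 5 Lévy Metric

We now prove the first row of Theorem 1. The upper bound is attained by outputting any member of $\mathcal V$, as the following theorem shows together with $d_L\le\kappa_0$.

**Theorem 7.** *For all $\epsilon>0$, we have $X(\kappa_0>\epsilon)\lesssim\epsilon^{-(4-2/d)}/m$.*

Let $\mathcal F_h$ be the class of functions $x\mapsto\Pr[\langle u,x\rangle+h\zeta\le0]$, where $u\in[-3,3]^d$ is random and independent of $\zeta$. We allow $h=0$. Each such function on $\mathbb R^k$ is a mixture of indicators of closed halfspaces. Covers are taken in the supremum norm. The next lemma is proved in Appendix B.

**Lemma 8.** *Let $Y\subset\mathbb R^k$ have size polynomial in $m$, and suppose any $s$ closed halfspaces split $Y$ into at most $\pi(s)$ classes. For $1/m\le\eta\le\beta\le1$, the mixtures of halfspace indicators have an $\eta$-cover on $Y$ of log-size $\lesssim\pi(O(\beta^{-1}\log m))+\beta/\eta^2$.*

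A cover describes one threshold. Describing many thresholds takes more bits, but the intervals between them have less mass. These two effects cancel.

**Lemma 9.** *Let $m^{-1/2}\le\eta\le1$ and $E\ge1$. Suppose $R\subseteq\mathcal X$ has a code of $\lesssim E$ bits, and $\mathcal F_h$ has an $\eta$-cover on $R$ of log-size $\lesssim E$. Then*
$$X(x\in R:\kappa_h(x)>C\eta\log m)\lesssim E/(m\eta^2).$$

*Proof.* Add $h\zeta\mathbf 1$ to the weights of $V$ and $V'$, and call the resulting value distributions $\bar D_x,\bar D_x'$. We choose nested sets of *anchors* $\{0\}=W_0\subseteq W_1\subseteq\cdots\subset[0,3]^d$, for levels $j$ with $2^j\le1/\eta$. They satisfy $|W_j|\lesssim2^j$, and for every $x\in\mathcal X$, an interval containing no value $\langle w,x\rangle$ with $w\in W_j$ has $(\bar D_x+\bar D_x')$-mass $O(2^{-j})$.

To obtain them, split the line into $2^j$ intervals of equal mass for each $x$. With positive probability, $O(2^j\log m)$ draws from the average of the two weight distributions hit all these intervals. By the density bound, the draws can be rounded to $O(\log m)$ bits.

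Given $t\ge0$, let $t_j$ be the largest anchor value of level $j$ that is at most $t$. The intervals $(t_{j-1},t_j]$ have mass $O(2^{-j})$ and cover $[0,t]$ up to mass $O(\eta)$. So if $\kappa_h(x)>C\eta\log m$, then for some $j$ an interval between two anchor values of level $j$ has total mass $O(2^{-j})$, while its two masses differ by at least $10\eta$.

Fix $j$ and the sign of this difference. Encode $R$ and $W_j$. For each $w\in W_j$, also encode $\eta$-approximations on $R$ to the two distribution functions at $\langle w,x\rangle$, which are members of $\mathcal F_h$. This takes $\lesssim2^jE$ bits and determines both masses of each anchor interval to within $2\eta$.

Let $A$ contain the $x\in R$ for which some anchor interval has coded signed difference at least $6\eta$ and coded total mass $O(2^{-j})$. It includes all contexts under consideration. For $x\in A$, let $\phi_x(y)$ be the probability that $y+h\zeta$ lies in the first such interval. The true difference is at least $2\eta$, and the true total mass is $O(2^{-j})$. By (4), $X(A)\lesssim2^jE\cdot2^{-j}/(m\eta^2)$. Sum over levels and signs. ∎

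*Proof of Theorem 7.* Apply Lemma 8 with $Y=\mathcal X$, $\pi(s)=O(s^k)$ and $\beta=\eta^{2/d}$. Then apply Lemma 9 with $h=0$, $R=\mathcal X$ and $E=\eta^{-2+2/d}$. ∎

**Lower bound.** Use the heavy mask. The distribution functions of $P_j^\pm$ differ by $2\eta_1$ at $c_j$. The mask puts no mass on $(c_j,c_j+\lambda)$ for $\lambda=\gamma h/(10L\sqrt d)$, so both densities are at most $1$ there. Hence
$$d_L(P_j^+,P_j^-)\ge\min\{\eta_1,\lambda\}\gtrsim h^{d/2}.$$
Lemma 4 gives $m\gtrsim h^{1-2d}/\delta$, which is $\tilde\Omega(\epsilon^{-(4-2/d)}/\delta)$.

## 6 Capped Expectations

Let $\Delta(x)=\sup_c|(D_x-D_x')\max\{c,\cdot\}|$. By (5),
$$\Delta\le3\sum_hh\,\kappa_h.\tag{6}$$

**Lemma 10.** *For $\alpha=\max\{2,4-10/(d+2)\}$ and all $\epsilon>0$, we have $X(\Delta>\epsilon)\lesssim\epsilon^{-\alpha}/m$.*

*Proof.* Choose a scale $h_0=\Theta(\epsilon^{2/(d+2)})$. For $h\ge h_0$, Lemma 6 gives $X(h\kappa_h>\epsilon)\lesssim h^{3-d}/(m\epsilon^2)\lesssim\epsilon^{-\alpha}/m$. The smaller scales contribute $O(h_0\kappa_0)$ to (6). By Theorem 7, $X(h_0\kappa_0>\epsilon)\lesssim h_0^{1-2d}/m\lesssim\epsilon^{-\alpha}/m$. Rescale $\epsilon$ by $O(\log m)$. ∎

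The matching lower bound follows from (1), Lemma 4 with the heavy mask, and the two-point example. For Optimal Stopping we need a better estimate near convex surfaces.

**Lemma 11.** *Let $k\ge3$, and let $h_0$ be a scale with $\epsilon_0:=h_0^{(k+2)/2}\ge m^{-1/2}$. Let $R$ be the union of the $h_0$-cells that meet the boundary $\Sigma$ of a convex set. Then*
$$X(x\in R:\Delta(x)>C\epsilon_0\log^2m)\lesssim h_0^{1-2k}/m.$$

*Proof.* The boundary of a convex set meets $O(h^{1-k})$ of the $h$-cells. In particular, $R$ has a code of $\lesssim h_0^{1-k}$ bits. For $h\ge h_0$, Lemma 6 gives
$$X(x\in R:h\kappa_h>\epsilon_0)\lesssim h^{3-k}/(m\epsilon_0^2)\le h_0^{1-2k}/m.$$
Scales below $\epsilon_0$ contribute $O(\epsilon_0)$ to (6).

For $\epsilon_0\le h<h_0$, put $J=h_0/h$ and $\eta=\epsilon_0/h=Jh_0^{k/2}$. We claim that $\mathcal F_h$ has an $\eta$-cover on $R$ of log-size $\lesssim Jh_0^{1-k}$. Given this, Lemma 9 shows that
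$$X(x\in R:h\kappa_h>C\epsilon_0\log m)\lesssim Jh_0^{1-k}/(m\eta^2)\le h_0^{1-2k}/m,$$
and summing over scales finishes the proof.

If $Jh_0>1$, the claim follows from Lemma 8 with $Y=\mathcal X$ and $\beta=1$. Otherwise, pick a point of $\Sigma$ in each cell of $R$. Form $Y$ by translating these points by all vectors of length $O(h_0)$ in a grid of mesh $ch/r^2$, for a small constant $c$. Then $Y$ lies on $\lesssim J^k$ translates of $\Sigma$.

In an arrangement of $s$ hyperplanes in $\mathbb R^k$, the boundary of a convex set meets $O(s^{k-1}\log s)$ cells (Aronov et al., 1993). Closed halfspaces can be enlarged slightly, without changing their traces on $Y$, so that their boundaries avoid $Y$. Thus $\pi(s)\lesssim J^ks^{k-1}$. Lemma 8 with $\beta=Jh_0$ gives an $\eta/10$-cover on $Y$ of log-size $\lesssim Jh_0^{1-k}$.

The set $Y$ is $O(ch/r^2)$-dense in every $h$-cell of $R$. By Markov's inequality for derivatives, a polynomial of degree less than $r$ is bounded on such a cell by twice its largest absolute value at the points of $Y$ in the cell. By (P), two members of $\mathcal F_h$ that are $\eta/5$-close on $Y$ are therefore $\eta$-close on $R$. This proves the claim. ∎

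## 7 Applications

### 7.1 Contextual Single-item Revenue Maximization

**Lower bound.** Use the light mask, with all buyers but one having value zero. By the symmetry of $\nu+B$, the prices $c_j$ and $2c_j$ both earn $R_j=c_j(1-w/2)$ under $P_j$.

Under $P_j^\pm$, the continuous part has mass and density $o(1)$ and lies within $0.1$ of $c_j$. Revenue is therefore increasing on $[0,c_j]$, where it reaches $R_j\pm c_j\eta_1$. Prices in $(c_j,c_j+0.1]$ earn at most $(0.6+o(1))c_j<R_j$. The best higher price earns $R_j$.

So the errors of any price under $P_j^+$ and $P_j^-$ sum to at least $c_j\eta_1\gtrsim h^{d/2}$. The same holds for mixtures of prices, and hence for all truthful mechanisms. Lemma 4 gives $m\gtrsim h^{2-2d}/\delta$, which is $\tilde\Omega(\epsilon^{-(4-4/d)}/\delta)$.

**Upper bound.** We first compare the masses of intervals. Let $\varrho(x)=\sup_I|\sqrt{D_x(I)}-\sqrt{D_x'(I)}|$.

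**Lemma 12.** *For all $\eta>0$, we have $X(\varrho>\eta)\lesssim1/(m\eta^4)$.*

*Proof.* Assume $\eta\geq m^{-1/4}$. Encode each of $V,V'$ by $O(\eta^{-2}\log m)$ sampled grid vectors. By (3), a union bound and the density bound, some choice reproduces all square roots of interval masses to within $\eta/10$, for all $x\in\mathcal X$.

Wherever possible, select an interval whose coded square roots differ by at least $0.8\eta$. Group these contexts by the sign of the difference and by the dyadic size $s$ of the larger coded mass. In each group, the true difference is $\Omega(\eta\sqrt s)$ and the true total mass is $O(s)$. Apply (4) with $\ell\lesssim\eta^{-2}$. ∎

Let $\Pi_D(c)=\sup_p(p-c)\Pr_D[y\ge p]$ be the best profit of a seller with cost $c$.

**Lemma 13.** *Let $V=V^*$ and $M=m\delta$. From $D_x'$ one can compute a distribution $\hat D$ such that, with probability $1-O(\delta)$ over $x$, it is stochastically dominated by $D_x$ and*
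$$\Pi_{D_x}(c)-\Pi_{\hat D}(c)\lesssim M^{-d/(4d-4)}\qquad\text{for all }c\ge0.$$

*Proof.* With probability $1-O(\delta)$, we have $\varrho(x)\lesssim M^{-1/4}$ and $K_h(x)\lesssim h^{-k}/\delta$ for all scales $h\geq1/m$. Fix such an $x$ and drop it from the notation. Choose a scale $h_0=\Theta(M^{-1/(2k)})$ and put
$$e_P(t)=\sum_{h\ge h_0}\sqrt{\frac{P([t-5h,t])+h}{h^kM}}.$$
Since $\varrho^2\lesssim h_0$, the functions $e_D$ and $e_{D'}$ agree up to logarithmic factors.

Let $q,q'$ be the tail functions of $D,D'$. In the first identity of (5), bound the terms with $h\ge h_0$ by Lemma 6. The remaining terms sum to a mixture of indicators of subintervals of $[t-2h_0,t]$. Bound their contribution using $\varrho^2\lesssim1/(h_0^kM)$. This gives $|q-q'|\lesssim e_{D'}$ on $[0,1]$.

Hence a known multiple $\beta$ of $e_{D'}$ satisfies $|q-q'|\le\beta\lesssim e_D$. For $t\in(0,1]$, define
$$\Pr_{\hat D}[y\ge t]=\max_{t\le s\le1}(q'(s)-\beta(s))^+,$$
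and put the remaining mass at $0$. This distribution is dominated by $D$.

Suppose $\Pi_D(c)>0$, and let $p$ attain it. Comparing $p$ with $p-s$ gives $(p-c-s)\,D([p-s,p])\le s$. It follows that
$$D([p-s,p])\le2s/(p-c)\qquad\text{for all }s>0,$$
the case $s>(p-c)/2$ being trivial. Thus $e_D(p)\lesssim h_0^{d/2}/\sqrt{p-c}$. At price $p$, passing from $D$ to $\hat D$ loses at most $2(p-c)\beta(p)\lesssim h_0^{d/2}=O(M^{-d/(4d-4)})$. ∎

To undo the processing of Section 4.1, shift $\hat D$ down by $2/m$, round down to multiples of $1/m$, and truncate at zero. The result is dominated by the original normalized value distribution, and profits change by $O(1/m)$.

By Myerson (1981), the optimal revenue is $\mathbb E\max\{0,Z_1,\dots,Z_n\}$, where the independent ironed virtual values satisfy $\mathbb E(Z_i-c)^+=\Pi_{D_i}(c)$ for $c\geq0$. Given the other virtual values, this revenue is $c+\Pi_{D_i}(c)$ for some $c\ge0$. Replacing the $D_i$ by the $\hat D_i$ one at a time therefore lowers it by $\lesssim M^{-d/(4d-4)}$.

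By strong monotonicity (Devanur et al., 2016), the optimal auction for the dominated distributions earns at least as much on the true ones. Hence $\tilde O(\epsilon^{-(4-4/d)}/\delta)$ samples suffice.

### 7.2 Contextual Pandora's Box

**Lower bound.** Use the heavy mask. The first box is free and has the sure weight $\frac12\mathbf 1$. The second has weight distribution $V_\sigma$. Any further boxes have value zero.

Let $e_j=\mathbb E_{P_j}(y-c_j)^+$. The atom at $\mathbf 1$ ensures $\frac18\le e_j\le\sqrt d$. Give the second box the cost $o=\min_je_j$, and use the contexts $\lambda_j\theta_j$ with $\lambda_j=o/e_j$. These factors are at most one and bounded away from zero.

Opening the second box now has net gain $\pm\lambda_j\eta_2$, and the first box reveals nothing about the sign. The two errors of any policy thus sum to $\gtrsim h^{(d+2)/2}$. Lemma 4 gives the exponent $(4d-2)/(d+2)=4-10/(d+2)$, and the two-point example gives the exponent 2.

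**Upper bound.** Suppose all capped expectations of all $n$ variables are estimated to within $\epsilon$. Then the optimal policy for the estimates loses at most $2n\epsilon$, both in Pandora's Box and in Optimal Stopping (Heuser and Kesselheim, 2025, Sections 7.3 and 7.4). Now apply Lemma 10.

### 7.3 Contextual Optimal Stopping

**Lower bound.** There is no fixed cost to balance by rescaling, so we spend a coordinate on storing the threshold. In dimension $d+1$, use the heavy mask and the contexts $(\theta_j,c_j+e_j)/\sqrt d$. The first three weights are $(0,\dots,0,1)$, then $(v,0)$ with $v\sim V_\sigma$, then $(\frac12\mathbf 1,0)$. Later weights are zero.

The value of continuing after the first stage differs from the first value by $\pm\eta_2/\sqrt d$. Lemma 4 gives the exponent $4-10/(d+2)$ in dimension $d+1$. Together with the two-point example, this is the claimed lower bound.

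**Upper bound.** For $d\le3$ this follows from Section 7.2. So let $k\ge3$ and $\alpha=(4k-2)/(k+2)=4-10/(d+1)\geq2$.

For a tuple $V=(V_1,\dots,V_n)$, the optimal thresholds are
$$\tau_n=0,\qquad \tau_{i-1}(x)=\mathbb E_{v\sim V_i}\max\{\tau_i(x),\langle v,x\rangle\}.$$
They are convex functions on $\mathbb R^k$. Let $\tau_i'$ be the thresholds of another tuple $V'$. Let $U_i$ be the reward under $V$, on the stages after $i$, of accepting the first $y_j\ge\tau_j'$. Define
$$\operatorname{loss}_j(x)=\mathbb E_V\big[\,|y_j-\tau_j|\cdot\mathbb 1\{\tau_j\text{ and }\tau_j'\text{ decide differently on }y_j\}\big].$$
Backward induction gives
$$0\le\tau_i-U_i\le\sum_{j>i}\operatorname{loss}_j,\qquad U_i-\tau_i'=\sum_{j>i}\lambda_j\,(D_{j,x}-D_{j,x}')\max\{\tau_j',\cdot\},\tag{7}$$
where $\lambda_j=\prod_{i<l<j}\Pr_V[y_l<\tau_l']$. By the first relation and Markov's inequality, the next lemma completes the proof of Theorem 1.

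**Lemma 14.** *From $n$ batches of $m$ samples per variable, one can form confidence sets with the following property, with probability $1-O(1/m)$. They contain the true distributions, and any two tuples from them satisfy $\mathbb E_x\operatorname{loss}_i^\alpha\lesssim1/m$ for all $i$.*

*Proof.* Use the first batch for the tests of Sections 4–6. We proceed by backward induction, starting from $\operatorname{loss}_n=0$.

Suppose the bound holds for all stages after $i$. Fix a reference tuple $V^\circ$ from the current sets. Let $\tau_j^\circ$ be its thresholds, and put $\lambda_j^\circ=\prod_{i<l<j}\Pr_{V^\circ}[y_l<\tau_l^\circ]$. On a fresh batch, apply Lemma 5 to each variable $j>i$ with the tests
$$\mathbb 1_B(x)\,\lambda_j^\circ(x)\,T_{c,h}(y),\qquad c\in\{\tau_j^\circ(x),1\}.\tag{8}$$
Here $h,\rho\ge1/m$ are scales, and $B$ is any union of $O(\rho^{1-k})$ $\rho$-cells. These tests have length $\lesssim\rho^{1-k}$. Intersect the resulting sets with the current ones, and let $V,V'$ be tuples from the intersections.

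**Claim 1.** *There is a function $\mathrm{rem}$ with $\mathbb E_x|\mathrm{rem}|^\alpha\lesssim1/m$ such that*
$$\tau_i-\tau_i'=\sum_{j>i}\lambda_j^\circ\,(D_{j,x}-D_{j,x}')\max\{\tau_j^\circ,\cdot\}+\mathrm{rem}.$$

*Proof.* Apply (7) to the pair $(V,V^\circ)$. The induction hypothesis bounds the $\alpha$-th moment of $\tau_i-U_i$. Let $\kappa$ be the sum of the $n$ Kolmogorov distances between these tuples at $x$. Replacing each $\lambda_j$ by $\lambda_j^\circ$ changes the sum in (7) by at most $\kappa^2$. Since $2\alpha\ge4$, Theorem 7 gives $\mathbb E_x\kappa^{2\alpha}\lesssim1/m$. Do the same for $(V',V^\circ)$ and subtract. ∎

**Claim 2.** *If $C_1,C_2$ are convex and $\tau_i-\tau_i'\ge\epsilon$ on $A=C_1\setminus C_2$, then $X(A)\lesssim\epsilon^{-\alpha}/m$.*

*Proof.* Choose the largest scale $h_0$ with $Cn\,h_0^{(k+2)/2}\log^2m<\epsilon$. We may assume $h_0^{(k+2)/2}\ge m^{-1/2}$. Call a cell *crossed* if it meets $\partial C_1\cup\partial C_2$, and let $R$ be the union of the crossed $h_0$-cells. The recursion for the thresholds gives $|\tau_i-\tau_i'|\le\sum_{j>i}\Delta_j$, where $\Delta_j$ is $\Delta$ for variable $j$. By Lemma 11,
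$$X(A\cap R)\lesssim h_0^{1-2k}/m\lesssim\epsilon^{-\alpha}/m.$$

Every other context in $A$ lies in a maximal uncrossed cell of some scale $\rho\ge h_0$, and that cell is contained in $A$. Let $B$ be the union of these cells for one value of $\rho$. Their ancestors are crossed, so $B$ meets $O(h^{1-k})$ $h$-cells for every $h\ge\rho$.

Integrate Claim 1 over $B$ and expand the maximum by (5). For $h\ge\rho$, Lemma 6 and Cauchy–Schwarz bound the contribution of scale $h$ by $\lesssim h\sqrt{h^{1-k}X(B)/m}$. For $1/m\le h<\rho$, inequality (2) for the tests (8) bounds it by $\lesssim h\sqrt{\rho^{1-k}X(B)/m}$. The smaller scales contribute $O(X(B)/m)$. Using $k\geq3$, and Hölder's inequality for the remainder, we get
$$\epsilon X(B)\lesssim\sqrt{h_0^{3-k}X(B)/m}+X(B)^{1-1/\alpha}m^{-1/\alpha}.$$
Since $h_0^{3-k}\epsilon^{-2}\lesssim\epsilon^{-\alpha}$, it follows that $X(B)\lesssim\epsilon^{-\alpha}/m$. Sum over $\rho$. ∎

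Finally, fix a realization $v$ of the $i$-th weight. Its contribution to the loss exceeds $\epsilon$ only on the sets
$$\{x:\tau_i'\le\langle v,x\rangle<\tau_i-\epsilon\}\qquad\text{and}\qquad\{x:\tau_i+\epsilon<\langle v,x\rangle<\tau_i'\}.$$
Each is a difference of two convex sets. Claim 2 applies to both, with $V$ and $V'$ exchanged for the second. So this contribution has $\alpha$-th moment $\lesssim1/m$, uniformly in $v$. Averaging over $v\sim V_i$ and using Jensen's inequality completes the induction. ∎

## A Proof of Lemma 2

By scaling, assume $h=1$, keeping $L\geq3$ fixed. Put $l=1/(4L)$ and
$$\omega_0(t)=\pm2^{-L}\sum_{j=0}^L(-1)^j\binom Lj\,\mathbb 1\{|t-2l(2j-L)|<l\}.$$
This is an $L$-th finite difference, so it is orthogonal to polynomials of degree less than $L$. It is odd, bounded by $1$, and supported in $\{l\le|t|\le\frac12+l\}$. For the appropriate sign,
$$\int_0^\infty\omega_0=2l\cdot2^{-L}\binom{L-1}{(L-1)/2}\ge\frac lL.$$
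Also, $\int_0^\infty t\,\omega_0=\frac12\int t\,\omega_0=0$. Set $\omega(t)=\omega_0(t-l/2)$. The shift moves no mass across zero, so $\int_0^\infty\omega\ge l/L\geq\gamma$ and $\int_0^\infty t\,\omega\ge l^2/(2L)=\gamma$. The support condition holds because $l/2\geq\gamma$. ∎

## B Proof of Lemma 8

Let $G(x)=\Pr[x\in H]$ for a random closed halfspace $H$. Halfspaces have polynomially many traces on $Y$, so each can be encoded with $O(\log m)$ bits.

Draw $s=O(\beta^{-1}\log m)$ copies of $H$. By a union bound, some outcome separates every pair of points of $Y$ that $H$ separates with probability greater than $\beta$. Store these halfspaces. In each of the at most $\pi(s)$ resulting classes, store the value of $G$ at the first point $x_0$, to accuracy $\eta/2$.

For another point $x$ of that class, $G(x)-G(x_0)$ is the mean of $\mathbb 1_H(x)-\mathbb 1_H(x_0)$. This variable is bounded by $1$ and has variance at most $\beta$. By Bernstein's inequality and a union bound, some list of $O(\beta\eta^{-2}\log m)$ further copies of $H$ approximates all these means to within $\eta/2$. Store this list as well.

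The code determines $G$ on $Y$ to within $\eta$. It has the stated length because $1/\beta\le\beta/\eta^2$. ∎
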